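# Almost Global Navigation by Dissipative Avoidance Feedback Under a Sharp Curvature Condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the Dissipative Avoidance Feedback (DAF) of Smaili, Tang, Berkane and Hamel for a double integrator in $\mathbb R^n$. The obstacles have positive reach, and the safety boundary is assumed to be $\mathcal C^2$ only near the points where the robot can stall. Suppose that at each such point at least $\max(1,n-3)$ principal curvatures exceed the inverse distance to the target. We prove that the unmodified controller then makes the target almost globally asymptotically stable, for all gains, even if these points are not isolated. The number $\max(1,n-3)$ cannot be lowered in any dimension. Tuning the gains cannot lower the curvature threshold either, which corrects the original analysis. If the boundary is $\mathcal C^2$ near almost every point, then for almost every target one curvature above the threshold at each stalling point is necessary and sufficient. For these targets, DAF succeeds whenever any dissipative law with the same attractive potential does.

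## I. Introduction

Reactive navigation asks for a feedback that brings a robot to a target using only what it senses nearby. Artificial potential fields [1] are easy to implement but can trap the robot. Navigation functions [2] achieve almost global asymptotic stability (AGAS): the target is asymptotically stable and attracts all initial states outside a set of measure zero. Among convex obstacles, AGAS is usually obtained under a condition that excludes boundaries that are too flat [3], [4], [5]. Hybrid feedback avoids this condition by adding memory and switching [6].

Second-order dynamics have been treated with reference governors [7] and adaptive control [8]. Sawant and Tayebi [9] obtain AGAS by lifting a first-order planner that points strictly away from nearby obstacles and has finitely many equilibria, all interior. The DAF controller of Smaili, Tang, Berkane and Hamel [10] needs no planner. It adds to a PD law a normal damping that is inversely proportional to the clearance. The same term appears in formation control [11] and in lubrication models [12]. Theorem 1 of [10] asserts safety, convergence to the target or to isolated boundary points, and instability of those points under a curvature condition that depends on the gains. It does not assert AGAS.

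Instability does not imply AGAS, and the usual stable manifold argument [13], [14] meets two difficulties here. First, the undesired limit points lie on the boundary, where the closed-loop vector field is singular and cannot be linearized. Second, that argument covers trajectories that converge to a point, whereas a DAF trajectory may drift forever along a continuum of limit points.

This work resolves both difficulties without changing the controller. We prove safety and convergence to the set of limit points without the smoothness assumption of [10], and we bound the dimension of the undesired basins (Theorem 1). We deduce AGAS when $\max(1,n-3)$ curvatures exceed a gain-independent threshold at every undesired point (Theorem 2), and we show that this number is optimal (Section V). For boundaries that are smooth near almost every point, we characterize AGAS exactly for almost every target (Theorem 3). Two assertions of [10, Theorem 1] turn out to need correction: the threshold does not depend on the gains, and the limit points need not be isolated. Our negative results do not apply to other designs, such as [6], [9], which can pass obstacles that trap DAF.

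The main new step is a comparison of two trajectories in which the singular force cancels exactly. We combine it with classical ideas: indefinite quadratic forms [15], the Łojasiewicz method [16] in the second-order form of [17], convergence along curves of equilibria [18], generic distance functions [19, §6], and the spiraling valley of [20], [21].

Section II collects notation and Section III states the problem. Section IV contains the stability results, Section V the examples that show sharpness, and Section VI the conclusion. Proofs are in the Appendix.

## II. Notation and Preliminaries

We work in $\mathbb R^n$, $n\ge2$, with the Euclidean norm $\|\cdot\|$. For a unit vector $\eta$, let $\pi_\eta:=I-\eta\eta^\top$. Dimension always means Hausdorff dimension. The letters $c,C$ denote positive constants that may change from line to line.

**Lemma 1** ([22, Theorem 4.8]). *Let $\mathcal O$ be closed, and let every point $p$ at distance less than $h$ from $\mathcal O$ have a unique nearest point $\mathbf P(p)\in\mathcal O$. Then $\operatorname{dist}(\cdot,\mathcal O)$ is $\mathcal C^1$ on $\{0<\operatorname{dist}<h\}$, with gradient $(p-\mathbf P(p))/\|p-\mathbf P(p)\|$. This gradient is Lipschitz on $\{r_1\le\operatorname{dist}\le r_2\}$ whenever $0<r_1<r_2<h$.*

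**Lemma 2** ([16]). *If $f$ is real analytic near $q$, there are $C$ and $\theta\in[1/2,1)$ such that $|f-f(q)|^\theta\le C\|\nabla f\|$ near $q$.*

We also use Barbalat's lemma and Sard's theorem for $\mathcal C^1$ maps between manifolds of equal dimension. Finally, if a compact connected set has more than one point, then every neighborhood of one of its points contains a compact connected subset with more than one point [23, Chapter V].

## III. Problem Formulation

A ball-shaped robot of radius $R>0$, centered at $p$, must keep a margin $\epsilon>0$ from a closed obstacle region $\mathcal O$, which includes the exterior of the workspace. Define

$$d(p):=\operatorname{dist}(p,\mathcal O)-(R+\epsilon),\qquad \mathcal X_\epsilon:=\{d\ge0\},\qquad \Sigma:=\{d=0\},$$

and write $\eta:=\nabla d$ and $\mathbf H:=\nabla^2d$ where they exist. The state space is $\mathcal Z:=\{d>0\}\times\mathbb R^n$, and the target $p_d$ satisfies $d(p_d)>0$. The closed loop of [10] is

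$$\dot p=v,\qquad \dot v=u=-k_1(p-p_d)-k_2v-k_3\gamma(d)\,\eta\eta^\top v. \tag{1}$$

The gains $k_1,k_2,k_3$ are positive. The function $\gamma\ge0$ is $\mathcal C^1$, with $\gamma(z)=1/z$ for $0<z\le\epsilon_1$ and $\gamma(z)=0$ for $z\ge\epsilon_2$, where $0<\epsilon_1<\epsilon_2$.

**Assumption 1 (Positive reach).** For some $h>R+\epsilon+\epsilon_2$, every point at distance less than $h$ from $\mathcal O$ has a unique nearest point in $\mathcal O$.

This assumption is also made in [10]. By Lemma 1, $\eta$ is Lipschitz on a neighborhood of $\{0\le d\le\epsilon_2\}$, so (1) is locally Lipschitz on $\mathcal Z$.

A point of $\Sigma$ is *regular* if $d$ is $\mathcal C^2$ near it. At such a point $\mathbf H\eta=0$, and the other $n-1$ eigenvalues of $\mathbf H$ are the principal curvatures of $\Sigma$. The smoothness assumption of [10] makes every point regular, but we do not impose it.

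The robot can stall on the set

$$\mathcal E:=\{p\in\Sigma:\ p-p_d=\mu\eta(p)\text{ for some }\mu>0\}.$$

The *index* $\iota(p^*)$ of a regular point $p^*\in\mathcal E$ is the number of eigenvalues $\lambda$ of $\mathbf H(p^*)$, with multiplicity, that satisfy

$$\lambda>\frac1{\|p^*-p_d\|}. \tag{2}$$

Let $\mathcal E_k$ be the set of regular points of $\mathcal E$ of index $k$. For a trajectory of (1), let $\Omega$ be the set of limit points of $p(t)$ as $t\to\infty$. Stability of a boundary state $(p^*,0)$ is understood with respect to initial states in $\mathcal Z$.

The objective is to find conditions on $\iota$ under which $(p_d,0)$ is AGAS in $\mathcal Z$. For comparison, we call a control law *dissipative* if $u=-k_1(p-p_d)+u_a$, with $k_1>0$ constant and $v^\top u_a\le0$. The term $u_a$ may use time, memory and a full map. DAF is one such law.

## IV. Almost Global Stability of Dissipative Avoidance Feedback

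The first theorem describes the trajectories and the undesired limit points.

**Theorem 1.** *Under Assumption 1, the following statements hold for (1) with any positive gains.*

1. *Solutions starting in $\mathcal Z$ exist and remain in $\mathcal Z$ for all $t\ge0$. The state $(p_d,0)$ is locally exponentially stable.*
2. *Along every trajectory, $v\to0$ and $u\to0$. Either $p\to p_d$, or $\Omega$ is a compact connected subset of $\mathcal E$ on which $\|p-p_d\|$ equals a constant $\mu$. In the second case, $t^{-1}\log d(p(t))\to-k_1\mu/k_3$.*
3. *For $1\le k\le n-1$, the initial states with $\Omega\subset\mathcal E_k$ form a set of dimension at most $2n-k$. Each state $(p^*,0)$ with $p^*\in\mathcal E_k$ is unstable.*
4. *Let $p^*\in\mathcal E$ be regular, with all eigenvalues of $\mathbf H(p^*)$ smaller than $1/\|p^*-p_d\|$. Then $(p^*,0)$ is asymptotically stable. Moreover, from states close enough to it, no dissipative law with gain $k_1$ reaches the target while remaining in $\mathcal X_\epsilon$.*

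*Proof:* See Appendices A and B. ∎

Item 3 does not require $p(t)$ to converge, but it does require a constant index on $\Omega$. Each hypothesis of the main theorem forces this.

**Theorem 2.** *Let Assumption 1 hold and let every point of $\mathcal E$ be regular. Suppose that*

$$\iota(p^*)\ge\max(1,n-3)\qquad\text{for all }p^*\in\mathcal E. \tag{3}$$

*Then $(p_d,0)$ is AGAS for all positive gains. The initial states that do not converge to it form a closed subset of $\mathcal Z$. This subset is empty if $\mathcal E$ is empty, and otherwise has dimension at most $2n-\min_{\mathcal E}\iota$.*

*If $\mathcal E$ is totally disconnected, or if $\Sigma$ is real analytic near $\mathcal E$, the same conclusions hold with (3) replaced by $\iota\ge1$ on $\mathcal E$.*

*Proof:* See Appendix C. ∎

In 2D and 3D, a single principal curvature satisfying (2) at each point of $\mathcal E$ therefore gives AGAS. The obstacles need not be convex, and $\mathcal E$ may be infinite and degenerate. For typical targets, a single curvature is the exact condition in every dimension.

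**Theorem 3.** *Let Assumption 1 hold, and suppose that the non-regular points of $\Sigma$ have zero $(n-1)$-dimensional measure. For almost every target $p_d$, all points of $\mathcal E$ are regular and the following are equivalent.*

1. *$\iota\ge1$ on $\mathcal E$.*
2. *DAF makes $(p_d,0)$ AGAS for all positive gains.*
3. *Some dissipative law brings almost every initial state to $(p_d,0)$ while remaining in $\mathcal X_\epsilon$.*

*Proof:* See Appendix D. ∎

Theorem 3 applies to all environments of [10]. It also applies to well-separated convex polytopes, whereas non-smooth obstacles were examined in [10] only by simulation.

## V. Examples

*The threshold.* Item 3 of [10, Theorem 1] claims that $(p^*,0)$ is unstable as soon as one eigenvalue of $\mathbf H(p^*)$ exceeds $\min(1,k_2/k_1)/\|p^*-p_d\|$. Take the values used in the simulations of [10], namely $k_1=3$, $k_2=2$ and $R+\epsilon=0.4$. Let $p_d=0$, and let $\Sigma$ be the ellipsoid

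$$(x_1-2)^2+\tfrac14(x_2^2+\dots+x_n^2)=1.$$

Its radii of curvature are at least $1/2$, so it bounds the $0.4$-dilation of a smooth convex obstacle. At $p^*=(3,0,\dots,0)$, all principal curvatures equal $1/4$. Since $2/9<1/4<1/3$, the condition of [10] holds, yet $(p^*,0)$ is asymptotically stable by Theorem 1.

The argument in [10] shows that an auxiliary function increases at some states near $(p^*,0)$, which does not imply instability. Low damping may carry a particular trajectory past $p^*$, but an open set of states is still captured.

*The number of curvatures.* The ellipsoid shows that the right-hand side of (3) cannot be lowered for $n\le4$. The remaining dimensions need a different mechanism.

**Theorem 4.** *Let $n\ge5$, and fix $R$, $\epsilon$, $\gamma$ and the gains. There are a target and a single compact $\mathcal C^\infty$ convex obstacle with positive principal curvatures such that:*

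1. *$\iota\ge n-4\ge1$ at every point of $\mathcal E$;*
2. *for a nonempty open set of initial states, $\Omega$ is a circle contained in $\mathcal E$.*

*Proof:* See Appendix E. ∎

In this example every undesired point is unstable, and almost no trajectory converges to any of them. Nevertheless AGAS fails. The robot circles ever more slowly behind the obstacle. At each instant some transverse direction is repelling, but each one is attracting on average over a turn. The example also shows that the limit points need not be isolated.

## VI. Conclusion

For obstacles of positive reach, with $\Sigma$ of class $\mathcal C^2$ near $\mathcal E$, DAF is almost globally stabilizing under condition (3) for all gains. Neither the threshold nor the number of curvatures in this condition can be lowered. If $\Sigma$ is regular almost everywhere, the outcome is completely characterized for almost every target. For the exceptional targets, we have not classified the non-regular points of $\mathcal E$, or those whose largest curvature equals the threshold.

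## Appendix

We take $p_d=0$ throughout and set $U(p):=k_1\|p\|^2/2$.

### A. Proof of Theorem 1, Items 1, 2 and 4

As in [10], the energy $\mathcal L:=U(p)+\|v\|^2/2$ satisfies

$$\dot{\mathcal L}\le-k_2\|v\|^2, \tag{4}$$

so $p$ and $v$ are bounded. While $d<\epsilon_1$, we have $\dot d=\eta^\top v$, and $\eta(p(t))$ is Lipschitz with $\|\dot\eta\|\le C\|v\|$. Put

$$N:=-k_3\dot d/d,\qquad \alpha:=k_1\eta^\top p+k_2\dot d-\dot\eta^\top v.$$

Then $\alpha$ is bounded and

$$\dot v=-k_1p-k_2v+N\eta. \tag{5}$$

It follows that $\ddot d=N-\alpha$ for almost every $t$, and hence

$$\frac{\mathrm d}{\mathrm dt}\big(\dot d+k_3\log d\big)=-\alpha, \tag{6}$$

$$d\,\dot N=k_3\alpha-(k_3+\dot d)N. \tag{7}$$

*Item 1.* Integrating (6) from the beginning of a visit to $\{d<\epsilon_1\}$ gives

$$k_3\log d(t)\ge k_3\log\min(d(0),\epsilon_1)-2\sup\|v\|-Ct.$$

On bounded time intervals the solution thus stays in a compact subset of $\mathcal Z$, so it exists for all $t\ge0$. Near the target, $\dot v=-k_1p-D(p)v$ with $k_2I\preceq D(p)\preceq CI$. Hence $\mathcal L+\delta p^\top v$ is a strict quadratic Lyapunov function for small $\delta>0$.

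*Item 2.* By (4), $\mathcal L$ converges and $\|v\|^2$ is integrable. The function $\|v\|^2=2\mathcal L-2U(p)$ is uniformly continuous, because $\mathcal L$ is continuous and convergent and $U(p(t))$ is Lipschitz. Barbalat's lemma gives $v\to0$. Consequently $\|p\|$ has a limit $\mu$. If $\mu=0$, then $p\to0$ and $u\to0$.

Suppose $\mu>0$. The set $\Omega$ is compact and connected, being the limit set of a bounded curve. Let $p(t_j)\to q\in\Omega$ with $t_j\to\infty$. Since $v\to0$, we have $p\to q$ uniformly on the intervals $[t_j,t_j+1]$.

If $d(q)>0$, then $\dot v\to-k_1q\ne0$ uniformly on these intervals, which contradicts $v\to0$. Thus $\Omega\subset\Sigma$ and $d\to0$. Integrating

$$\frac{\mathrm d}{\mathrm dt}(\pi_\eta v)=\dot\pi_\eta v-k_1\pi_\eta p-k_2\pi_\eta v$$

over the same intervals gives $\pi_{\eta(q)}q=0$. Hence $q=\pm\mu\eta(q)$, and by connectedness the sign is the same on all of $\Omega$. Therefore $\alpha\to\pm k_1\mu$.

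Since $\log d\to-\infty$, equation (6) forces the plus sign and gives the stated rate. In particular, $\Omega\subset\mathcal E$. By (7), $N$ relaxes toward $k_3\alpha/(k_3+\dot d)$ at the rate $(k_3+\dot d)/d$, which eventually exceeds $1$. Thus

$$N\to k_1\mu,\qquad N\eta-k_1p\to0, \tag{8}$$

and (5) gives $u\to0$.

*Item 4.* Let $p^*\in\mathcal E$ be regular and $\mu=\|p^*\|$. The function $U-k_1\mu d$ equals $U$ on $\Sigma$ and has a critical point at $p^*$, with Hessian

$$k_1\big(I-\mu\mathbf H(p^*)\big). \tag{9}$$

So $p^*$ is a critical point of $U|_\Sigma$, and its Hessian is the restriction of (9) to $\eta(p^*)^\perp$.

Under the hypothesis of Item 4, the matrix (9) is positive definite. Since $d\ge0$ on $\mathcal X_\epsilon$, we obtain

$$\mathcal L-U(p^*)\ge c\|p-p^*\|^2+\tfrac12\|v\|^2$$

for $p\in\mathcal X_\epsilon$ near $p^*$. Every dissipative law makes $\mathcal L$ nonincreasing. Its safe trajectories that start close enough to $(p^*,0)$ therefore stay in any prescribed neighborhood of that state. Finally, $p^*$ is a nondegenerate critical point of $U|_\Sigma$, so it is isolated in $\mathcal E$. For DAF, Item 2 then gives convergence to $(p^*,0)$. ∎

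### B. Proof of Theorem 1, Item 3

Where $d$ is $\mathcal C^2$, define $M(p):=k_1(\|p\|\mathbf H(p)-I)$, with eigenvalues $m_1\ge\dots\ge m_n$. Let $\mathcal G$ be the open set of points outside $\mathcal O$ near which $d$ is $\mathcal C^2$ and at which

$$m_k>\max(0,m_{k+1}).$$

Then $\mathcal E_k\subset\mathcal G$ and $0\notin\mathcal G$. We prove that the initial states with $\Omega\subset\mathcal G$ form a set of dimension at most $2n-k$. Instability follows as well, since almost no trajectory can then keep its position in a closed ball contained in $\mathcal G$.

*Step 1: A quadratic form.* For $p\in\mathcal G$, define a matrix of size $2n+1$ and a number $\beta(p)>0$ by

$$B(p):=\begin{pmatrix}0&I&0\\ M(p)&-k_2I&0\\0&0&0\end{pmatrix},\qquad \beta^2+k_2\beta=\frac{m_k+\max(0,m_{k+1})}2.$$

The eigenvalues of $B$ are $0$ and the roots of $\lambda^2+k_2\lambda=m_i$. None has real part $\beta$. Taking the difference of Lyapunov forms on the unstable and stable subspaces of $B-\beta I$, we find a symmetric matrix $S$ with $SB+B^\top S-2\beta S\succ0$.

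This inequality is open in $p$ and convex in $S$. A partition of unity therefore gives a smooth solution $S(p)$ on $\mathcal G$. Fix a compact set $K\subset\mathcal G$. On $K$,

$$SB+B^\top S\succeq2\beta S+cI,\qquad \beta\ge\beta_0>0. \tag{10}$$

For $i\le k$, let $\nu_i$ be orthonormal eigenvectors of $M(p)$ for the eigenvalues $m_i$. They are orthogonal to $\eta$, since $M\eta=-k_1\eta$. Let $\rho_i>\beta$ solve $\rho_i^2+k_2\rho_i=m_i$, and put

$$V(p):=\operatorname{span}\{(\nu_i,\rho_i\nu_i):i\le k\}\subset\mathbb R^{2n}.$$

Take a nonzero $X\in V(p)\times\{0\}$, with $p$ fixed. Then $e^{(B-\beta I)t}X\to0$ as $t\to-\infty$, and the form $S(p)$ strictly increases along this curve by (10). Hence $S(p)$ is positive definite on $V(p)\times\{0\}$.

*Step 2: Comparing two trajectories.* For small $r>0$, let $\mathcal S$ be the set of initial states whose trajectories satisfy, for all $t\ge0$,

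$$p\in K,\quad d\le r^2,\quad \|v\|\le r^2,\quad N>0,\quad \|N\eta-k_1p\|\le r^2. \tag{11}$$

Below, $o(1)$ denotes a quantity that tends to zero with $r$, uniformly in time and in the trajectories. Constants do not depend on $r$.

Take two trajectories starting in $\mathcal S$. Mark the quantities of the second with a prime, and write $\Delta p=p'-p$, and so on. When $\|\Delta p\|\le2r$, set

$$\bar\eta:=\frac{\eta+\eta'}{1+\eta^\top\eta'},$$

and let $\Pi$ be the orthogonal projection onto $\bar\eta^\perp$. We have $\bar\eta^\top\eta=\bar\eta^\top\eta'=1$ and $\Delta\eta\perp\bar\eta$. With $\bar N:=(N+N')/2$, this gives the exact identities

$$\bar\eta^\top\Delta(N\eta)=\Delta N,\qquad \Pi\,\Delta(N\eta)=\bar N\Delta\eta. \tag{12}$$

Define

$$\xi:=\Pi\Delta p,\quad \zeta:=\Pi\Delta v,\quad s:=k_3\log(d'/d),\quad z:=\bar\eta^\top(\Delta v+k_2\Delta p)+s,$$

and let $X:=(\xi,\zeta,z)$ and $Q:=X^\top S(p)X$. Since $\dot s=-\Delta N$, equations (5) and (12) yield

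$$\begin{aligned}
\dot\xi&=\zeta+\dot\Pi\Delta p,\\
\dot\zeta&=\bar N\Delta\eta-k_1\xi-k_2\zeta+\dot\Pi\Delta v,\\
\dot z&=\dot{\bar\eta}^\top(\Delta v+k_2\Delta p)-k_1\bar\eta^\top\Delta p.
\end{aligned} \tag{13}$$

The singular term $\Delta N$ has disappeared.

We estimate (13) at times when

$$\|\Delta p\|\le2r,\qquad \|X\|\le r,\qquad |s|\le3\|X\|. \tag{14}$$

First, $\Delta d=d\,(e^{s/k_3}-1)=o(1)\|X\|$. Taylor's formula gives $\bar\eta^\top\Delta p=\Delta d+O(\|\Delta p\|^2)$. Hence $\|\Delta p-\xi\|=o(1)(\|X\|+\|\Delta p\|)$, and so

$$\Delta p=\xi+o(1)\|X\|,\qquad \bar\eta^\top\Delta v=z-s+o(1)\|X\|,\qquad \|\Delta v\|\le C\|X\|. \tag{15}$$

By (11), $\dot{\bar\eta}$ and $\dot\Pi$ are $o(1)$, and $\bar N=k_1\|p\|+o(1)$. Uniform continuity of $\mathbf H$ near $K$ gives $\Delta\eta=\mathbf H(p)\xi+o(1)\|X\|$. Therefore

$$\bar N\Delta\eta-k_1\xi=M(p)\xi+o(1)\|X\|,\qquad \dot X=B(p)X+o(1)\|X\|. \tag{16}$$

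For $s$, we have the exact relation $d'\dot s=k_3\big(\Delta\dot d-\dot d\,(e^{s/k_3}-1)\big)$, where $\Delta\dot d=\eta'^\top\Delta v+\Delta\eta^\top v$. With (11) and (15), it becomes

$$\dot s=\frac{k_3}{d'}\big(z-s+o(1)\|X\|\big). \tag{17}$$

*Step 3: Separation.* We claim that, for small $r$, no two states of $\mathcal S$ satisfy both $Q>0$ and the strict form of (14).

Suppose that two do, and let $[0,T)$ be the maximal interval on which these four strict inequalities hold. Since $\frac{\mathrm d}{\mathrm dt}S(p)=O(r^2)$, relations (10) and (16) give $\dot Q\ge2\beta_0Q$. As $Q\le Cr^2$, the time $T$ is finite and $Q(T)>0$. In particular $X(T)\ne0$.

By (15), $\|\Delta p(T)\|<2r$. If $|s|=3\|X\|$ at time $T$, then (16), (17) and $|z|\le\|X\|$ give

$$\frac{\mathrm d}{\mathrm dt}\big(|s|-3\|X\|\big)\le\Big(C-\frac{k_3}{r^2}\Big)\|X\|<0.$$

This is impossible for a function that is negative before $T$ and zero at $T$. Hence $\|X(T)\|=r$.

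On the other hand, (11) and (12) give $\|\zeta\|\le2r^2$ and

$$\|\bar N\Delta\eta-k_1\xi\|=\|\Pi\,\Delta(N\eta-k_1p)\|\le2r^2.$$

By (16), $BX=o(1)r$ at time $T$. Evaluating (10) on $X(T)$ then gives $o(1)r^2\ge2\beta Q+cr^2\ge cr^2$. This is false for small $r$, which proves the claim. Fix such an $r$.

*Step 4: Dimension.* Let $\mathbf x=(p,v)\in\mathcal S$. Suppose that states $\mathbf x_j\in\mathcal S\setminus\{\mathbf x\}$ converge to $\mathbf x$ and that $(\mathbf x_j-\mathbf x)/\|\mathbf x_j-\mathbf x\|\to w\in V(p)$. Both components of $w$ are orthogonal to $\eta(p)$. For the pairs $(\mathbf x,\mathbf x_j)$ we thus have

$$\frac X{\|\mathbf x_j-\mathbf x\|}\to(w,0),\qquad \frac s{\|\mathbf x_j-\mathbf x\|}\to0.$$

By Step 1, $Q>0$ for large $j$, and this contradicts Step 3.

Consequently, there are an integer $j$ and a $k$-plane $V'$ close to $V(p)$, taken from a fixed countable dense family, such that

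$$\operatorname{dist}(\mathbf x'-\mathbf x,V')\ge\|\mathbf x'-\mathbf x\|/j\qquad\text{for all }\mathbf x'\in\mathcal S\text{ with }\|\mathbf x'-\mathbf x\|\le1/j.$$

Group the points of $\mathcal S$ according to $(j,V')$, and divide each group into countably many pieces of diameter at most $1/j$. On each piece, the projection onto $V'^\perp$ has a Lipschitz inverse. Thus $\mathcal S$ has dimension at most $2n-k$.

Finally, choose countably many compact sets $K\subset\mathcal G$ whose interiors increase to $\mathcal G$. By Item 2 and (8), a trajectory with $\Omega\subset\mathcal G$ lies in one of the corresponding sets $\mathcal S$ at some integer time. The flow maps of (1) are injective with locally Lipschitz inverses, so taking preimages does not increase dimension. A countable union completes the proof. ∎

### C. Proof of Theorem 2

The next lemma adapts the method of [16], [17] to a trajectory that approaches $\Sigma$ without lying on it.

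**Lemma 3.** *Let $\Omega\subset\mathcal E$ and $q\in\Omega$. Suppose that, for some $\theta\in[1/2,1)$,*

$$\max\big(U(x)-U(q),0\big)^\theta\le C\|\pi_{\eta(x)}x\|\qquad\text{for }x\in\Sigma\text{ near }q. \tag{18}$$

*Then $\Omega=\{q\}$.*

*Proof:* We consider only large $t$. By Theorem 1, $d\le e^{-bt}$ for some $b>0$. Let $g:=\pi_\eta p$, so that $g\to0$, $g\perp\eta$ and $\|\dot g\|\le C\|v\|$. By (5),

$$\frac{\mathrm d}{\mathrm dt}(g^\top v)\le C\|v\|^2-\frac{k_1}2\|g\|^2.$$

For small $\delta>0$, define

$$\mathcal V:=\mathcal L-U(q)+\delta g^\top v+e^{-bt},\qquad G:=\big(\|v\|^2+\|g\|^2+e^{-bt}\big)^{1/2}.$$

Then $\dot{\mathcal V}\le-cG^2$ by (4). Since $\mathcal V\to0$, it is positive.

The point $x=p-d\eta\in\Sigma$ has the same normal as $p$. Hence $\pi_{\eta(x)}x=g$ and $U(p)\le U(x)+Cd$. While $p$ lies in a small ball about $q$, (18) gives $\mathcal V^\theta\le C(\|g\|+G^{2\theta})\le CG$. Therefore

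$$-\frac{\mathrm d}{\mathrm dt}\mathcal V^{1-\theta}\ge c\|v\|.$$

Choose $t_j\to\infty$ with $p(t_j)\to q$. The length traveled after $t_j$ and before leaving the ball is at most $C\mathcal V(t_j)^{1-\theta}$, which tends to zero. For large $j$, the trajectory thus never leaves the ball and has finite length. Its limit is $q$. ∎

**Lemma 4.** *If $\Omega$ has more than one point, then every regular point of $\Omega$ has index at most $n-3$.*

*Proof:* Suppose that $q\in\Omega$ is regular with $\iota(q)\ge n-2$. By (9), there are $\mathcal C^2$ coordinates $(x,y)\in\mathbb R\times\mathbb R^{n-2}$ on $\Sigma$ near $q$, ranging over an interval times a ball, in which $U$ is strictly concave in $y$. When $n=2$, there is no variable $y$.

The chart contains a compact connected subset $\Omega'\subset\Omega$ with more than one point. Every point of $\Omega'$ is critical for $U|_\Sigma$, so it is the unique maximizer of $U$ on its slice $\{x=\text{const}\}$. The coordinate $x$ is therefore injective on $\Omega'$, and its image is an interval $J$ with nonempty interior.

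Since $U=U(q)$ on $\Omega$, it follows that $U(x,y)\le U(q)$ whenever $x\in J$. A point of $\Omega'$ above the interior of $J$ is thus a local maximizer of $U|_\Sigma$. At that point (18) holds trivially, and Lemma 3 gives a contradiction. ∎

We now prove Theorem 2. Consider a trajectory that does not converge to the target. Under (3), there are two cases. If $\Omega$ is a single point, it belongs to some $\mathcal E_k$ with $k\ge1$. Otherwise, Lemma 4 and (3) give $n\ge4$ and $\Omega\subset\mathcal E_{n-3}$.

If instead $\mathcal E$ is totally disconnected, then $\Omega$ is a single point. The same holds if $\Sigma$ is analytic near $\mathcal E$, because Lemma 2, applied to $U|_\Sigma$ in a chart, gives (18).

In all cases, $\Omega\subset\mathcal E_k$ for some $k\ge\min_{\mathcal E}\iota\ge1$. Item 3 of Theorem 1 gives the dimension bound, and hence measure zero. By Item 1, the target is asymptotically stable, so its basin is open. ∎

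### D. Proof of Theorem 3

In this proof the target varies. Define $\Psi(q,\mu):=q-\mu\eta(q)$ on $\Sigma\times(0,\infty)$. Then $q\in\mathcal E$ exactly when $p_d=\Psi(q,\mu)$ for some $\mu$.

The map $\Psi$ is locally Lipschitz, so the pairs with non-regular $q$ have an image of measure zero. At the other pairs, $\Psi$ is $\mathcal C^1$, and its Jacobian has absolute value $|\det(I-\mu\mathbf H(q))|$. By Sard's theorem, for almost every target all points of $\mathcal E$ are regular and the matrix (9) is invertible at each of them. Fix such a target. The points of $\mathcal E$ are then isolated.

Statement 1 implies statement 2 by Theorem 2. Statement 2 implies statement 3 because DAF is dissipative and safe. If statement 1 fails, some point of $\mathcal E$ has index zero, and (9) is positive definite there. Item 4 of Theorem 1 then shows that statement 3 fails. ∎

### E. Proof of Theorem 4

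*Step 1: The obstacle.* Write $x=(x_0,w,y)\in\mathbb R\times\mathbb R^2\times\mathbb R^{n-3}$, and let $(\varrho,\vartheta)$ be the polar coordinates of $w$. For $\varrho>1/2$, put

$$\sigma:=\frac1{\varrho-1/2},\qquad \phi:=\sigma-\vartheta,\qquad g(w):=e^{-\sigma}\Big(\frac75+\sin\phi\Big).$$

Set $g=0$ for $\varrho\le1/2$. This $\mathcal C^\infty$ function has a spiraling valley of the kind used in [20], [21].

Choose smooth functions $b_1,\dots,b_{n-3}:\mathbb R^2\to[0,1]$ with disjoint supports. Each $b_j$ is to equal $1$ near some closed arc of angle $\vartheta_1>0$ on the circle $\varrho=1/2$. Define

$$\delta:=\frac{e^{-4\pi}\vartheta_1}7,\qquad a_j:=b_j-\delta,\qquad f(x):=g(w)+\frac12\sum_ja_j(w)y_j^2.$$

Let $\chi$ be smooth, convex and nonincreasing, with $\chi(0)=2$ and $\chi=0$ on $[1/2,\infty)$. Put

$$F(x):=\|x\|^2+\chi(x_0)-2\kappa f(x),\qquad \mathcal K:=\{\|x\|\le2,\ F(x)\le1\}.$$

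Fix $\kappa>0$ so small that $\nabla^2F\succeq I$ and $|2\kappa f|\le1/2$ on $\{\|x\|\le2\}$, and that $c_0:=k_1\kappa/k_2\le k_2/4$. Then $\mathcal K$ is a smooth convex body with positive curvatures, contained in $\{\|x\|<2,\ x_0>0\}$.

For large $\ell$, all radii of curvature of $\ell\mathcal K$ exceed $R+\epsilon$. Subtracting $R+\epsilon$ from its support function gives a smooth convex body $\mathcal O$ with positive curvatures, whose $(R+\epsilon)$-dilation is $\ell\mathcal K$. This is the obstacle. Being convex, it satisfies Assumption 1.

The rescaling $p\mapsto p/\ell$ preserves $k_1$, $k_2$ and the form of (5), and it divides $k_3$ and $\epsilon_1$ by $\ell$. Since $\mathcal K$ does not depend on $k_3$ or $\epsilon_1$, we may assume that $\Sigma=\partial\mathcal K$.

*Step 2: The index.* At $x\in\mathcal E$ we have $\nabla F=2\lambda x$ with $\lambda>0$. The first coordinate gives $\lambda=1+\chi'(x_0)/(2x_0)\le1$.

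At least $n-4$ of the numbers $a_j(w)$ equal $-\delta$. For these $j$, we have $(1+\kappa\delta)y_j=\lambda y_j$, so $y_j=0$ and the $y_j$-direction is tangent to $\Sigma$. On the span of these directions, the quadratic form of $\mathbf H$ equals

$$\frac{\nabla^2F}{\|\nabla F\|}=\frac{1+\kappa\delta}{\lambda\|x\|}\,I\succ\frac1{\|x\|}\,I.$$

Hence $\iota(x)\ge n-4$.

*Step 3: Motion along the valley.* Write the position as $p=(p_0,w,y)$. Lift $\vartheta$ continuously to $\mathbb R$, and identify $\nabla g$ with $(0,\nabla g(w),0)\in\mathbb R^n$. Define

$$\tau:=e^{\vartheta},\qquad E:=\pi_\eta(v+c_0\nabla g),\qquad D:=d+\|y\|+\|\dot y\|.$$

For a large constant $\tau_0$, consider the conditions

$$p_0>\tfrac34,\quad \tau>\tau_0,\quad -\tfrac\pi3<\phi<-\tfrac\pi4,\quad \|E\|<\tau^{-3/2},\quad |N-k_1|<\tau_0^{-1/2}, \tag{19}$$

$$D<\tau^{-2}. \tag{20}$$

We claim that they hold for all $t\ge0$ if they hold at $t=0$, with $\tau(0)<2\tau_0$ and $D(0)$ small enough.

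We work on an interval $[0,T]$ on which their non-strict versions hold. Constants in $O(\cdot)$ do not depend on $\tau_0$ or $T$, and $o(1)$ now refers to $\tau_0\to\infty$.

The derivatives of $g$ of order at most two are $O(\sigma^4e^{-\sigma})=O(\tau^{-0.9})$. At $x=p-d\eta\in\Sigma$, we have $x_0>1/2$ and $\nabla f(x)=\nabla g+O(\tau^{-2})$. Also $\|x\|^2=1+2\kappa f(x)$, and $\eta$ is a positive multiple of $x-\kappa\nabla f(x)$. Therefore

$$\|p\|=1+O(\tau^{-0.9}),\qquad \eta=p+O(\tau^{-0.9}),\qquad \pi_\eta p=\kappa\,\pi_\eta\nabla g+O(\tau^{-2}). \tag{21}$$

In particular, $p_0=\sqrt3/2+o(1)>3/4$.

Next, $v=E-c_0\pi_\eta\nabla g+\dot d\,\eta$ and $\dot d=-Nd/k_3=O(\tau^{-2})$. Hence

$$v=O(\tau^{-0.9}),\qquad \dot w=-c_0(I-ww^\top)\nabla g(w)+O(\tau^{-3/2}).$$

In polar coordinates, the second relation reads

$$\begin{aligned}
\dot\tau&=c_0\varrho^{-2}e^{-\phi}\cos\phi+O(\tau^{-1/2}),\\
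\dot\sigma&=-c_0(1-\varrho^2)\,\sigma^4e^{-\sigma}\big(\cos\phi-\sin\phi-\tfrac75\big)+O(\sigma^2\tau^{-3/2}).
\end{aligned}$$

On $[-\pi/3,-\pi/4]$ we have $1.4<e^{-\phi}\cos\phi<1.6$. Since $\varrho^{-2}=4+o(1)$,

$$5c_0\le\dot\tau\le7c_0. \tag{22}$$

The bracket in $\dot\sigma$ equals $\sqrt2-7/5>0$ at $\phi=-\pi/4$, and $(1+\sqrt3)/2-7/5<0$ at $\phi=-\pi/3$. At these values, $|\dot\sigma|\ge c\sigma^4/\tau$ dominates $\dot\vartheta=O(1/\tau)$. So $\dot\phi$ points strictly into the interval.

Finally, (5), (7) and (21) give

$$\dot E=-k_2E+O(\tau^{-1.8}),\qquad d\,\dot N=-k_3(N-k_1)+O(\tau^{-0.9}).$$

Thus, using (22), $\tau^{3/2}\|E\|$ strictly decreases when it equals $1$. Likewise, $|N-k_1|$ strictly decreases when it equals $\tau_0^{-1/2}$. For large $\tau_0$, all inequalities in (19) therefore remain strict on $[0,T]$.

*Step 4: Transverse contraction.* The $y_j$-component of $\eta$ equals $(1-\kappa a_j(w)+o(1))$ times the $y_j$-component of $x=p-d\eta$. Hence it also equals $(1-\kappa a_j(w)+o(1))y_j$. By (5),

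$$\ddot y_j+k_2\dot y_j=-k_2A_j(t)\,y_j,\qquad A_j=c_0a_j(w)+o(1).$$

Fix $\tau_0$ so large that $c_0(b_j-2\delta)\le A_j\le k_2/2$. The function $W_j:=(y_j+\dot y_j/k_2)^2+(\dot y_j/k_2)^2$ then satisfies

$$\tfrac12\dot W_j=-A_jW_j-(k_2-2A_j)(\dot y_j/k_2)^2\le-A_jW_j. \tag{23}$$

By (22), for $t\ge t_1:=2e^{4\pi}\tau_0/(5c_0)$ we have $\vartheta(t)\ge\vartheta(0)+4\pi$. During its last two turns before time $t$, the trajectory crosses the whole arc associated with $b_j$. For large $\tau_0$, $b_j(w)=1$ throughout this crossing.

During the crossing, $\tau$ increases by at least $e^{-4\pi}\vartheta_1\tau(t)\ge35c_0\delta t$. By (22), this takes time at least $5\delta t$. Therefore

$$\int_0^tA_j\ge3c_0\delta t\qquad\text{for }t\ge t_1.$$

For earlier times, the integral is at least $-2c_0\delta t_1$. Combining this with (23) and $\dot d\le-k_1d/(2k_3)$, we obtain

$$D(t)\le C_1e^{-bt}D(0),$$

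where $C_1,b>0$ do not depend on $T$ or on the initial state. Since $\tau\le2\tau_0+7c_0t$, condition (20) remains strict if $D(0)$ is below a positive constant. This proves the claim of Step 3.

*Step 5: Conclusion.* The requirements on the initial state are strict inequalities, so they define an open set. To see that it is nonempty, choose $x\in\Sigma$ with $x_0>3/4$, $y=0$, $\tau_0<\tau<2\tau_0$ and $-\pi/3<\phi<-\pi/4$. For small $d>0$, take

$$p=x+d\,\eta(x),\qquad v=-c_0\pi_\eta\nabla g-\frac{k_1d}{k_3}\,\eta.$$

Then $E=0$, $N=k_1$ and $D=d$, so all requirements hold.

From every state in this open set, $\vartheta\to\infty$, $\sigma\to\infty$, $y\to0$ and $d\to0$. Hence $\Omega$ is the circle $\{(\sqrt3/2,w,0):\|w\|=1/2\}$, which lies in $\mathcal E$ by Theorem 1. ∎
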